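# Optimistic Empirical Gittins: M/G/1 Scheduling from Each Job's Own Samples

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Minimizing mean response time in an M/G/1 queue with load $\rho$ is well understood at two extremes.

(a) If the scheduler is told each job's size distribution, the Gittins policy is optimal [11]. When these distributions are point masses, Gittins is Shortest Remaining Processing Time (SRPT).

(b) If the scheduler is told nothing, Randomized Multi-Level Feedback (RMLF) is within a factor $O\big(\log\frac1{1-\rho}\big)$ of SRPT in heavy traffic, and this order cannot be improved [1, 2, 4].

Ramakrishna, Harlev, and Scully [6] proposed studying the middle ground through samples. In their model all jobs share one size distribution, so a long enough trace eventually reveals it. Samples stay scarce, however, when jobs come from many users or programs, each with its own distribution and only a few past runs. Predicting from such short histories is a standard approach in cluster scheduling [13].

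We therefore let each job arrive with $k$ samples from its own unknown distribution. The question is: *how much of the logarithmic gap between (a) and (b) do $k$ samples per job close?*

### 1.1 Our Work: Optimistic Empirical Gittins

We answer this question for arbitrary mixtures of arbitrary size distributions, assuming only $\rho<1$. Our policy is *optimistic empirical Gittins* (OEG). While many of a job's samples exceed its age, OEG uses a slightly reduced empirical Gittins rank. After that, it uses a randomized age-based rank that counts the remaining samples as service already attained.

The main result (Theorem 2.10) is that, for a universal constant $C$,

$$\frac{\mathbb E[T_{\rm OEG}]}{\mathbb E[T_{\rm Gittins}]}\le 1+C\sqrt{\frac{L}{k_{\rm Gittins}}}+C\,\frac{L}{k_{\rm Gittins}},\qquad L=\log\frac{k+2}{1-\rho}.$$

Here Gittins knows every job's true distribution. The *effective sample size* $k_{\rm Gittins}\in[1,k+1]$ is a harmonic mean, over the jobs in the Gittins queue, of one plus the number of samples exceeding the job's age.

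- Both terms of the bound are necessary for every policy, and the effective sample size cannot be replaced by $k$ (Theorem 3.1).
- For broad families of distributions, $\tilde O\big(\varepsilon^{-2}\log\frac{2}{1-\rho}\big)$ samples per job give a $(1+\varepsilon)$-approximation, regardless of the number of distributions or their scales (Corollary 2.11).
- For mixtures of new-better-than-used-in-expectation (NBUE) distributions, the best possible ratio is $\Theta\big(1+\frac1{k+1}\log\frac1{1-\rho}\big)$.
- When jobs share one set of samples, as in [6], a variant of OEG satisfies the bound in expectation with $L^2$ in place of $L$ (Theorem 2.12).

OEG needs an upper bound on the load and nothing else. We have not optimized constants.

### 1.2 Related Work: Samples, Predictions, and Blind Scheduling

The analysis in [6] covers one finite-support distribution. Its sequel [7] treats one general distribution, and Gast, Gaujal, and Obrecht [3] prove asymptotic optimality of a shifted variant for one smooth, bounded distribution. These guarantees hold on the event that the sample is accurate. With many distributions, some samples are always inaccurate, and in heavy traffic a small fraction of misranked jobs can dominate the queue.

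Work on scheduling with size estimates [10] and with predicted distributions [5] allows heterogeneous jobs, but it assumes a bound on every prediction's error. The RMLF bound of Bansal, Kamphorst, and Zwart [1] allows renewal arrivals, but it is asymptotic and needs more than two moments. For Poisson arrivals, our case $k=0$ gives that bound at every load with only a finite mean. We know of no earlier bound interpolating between (a) and (b) in the number of samples per job.

Several of our tools are borrowed. We use the SOAP response time formula [12]. Lemma 2.2 and the identity in Lemma 2.3 are forms of the work decomposition and WINE arguments of [9, 11]. Truncating the empirical distribution, and analyzing it through tail probabilities with an extension of WINE, come from [7]. Exponential randomization comes from RMLF [4], and optimism is standard in bandit problems. Exchanging a realized value with its samples is familiar from prophet inequalities [8].

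## 2. RESULTS FOR ARBITRARY JOB SIZE DISTRIBUTIONS

Jobs arrive as a Poisson process of rate $\lambda$ to a preempt-resume server. Each job independently draws a distribution $F$ on $[0,\infty)$ from an arbitrary law $\Pi$. Given $F$, its size $S$ and its samples $X_1,\dots,X_k$ are i.i.d. from $F$. We assume $\rho=\lambda\mathbb E[S]\in(0,1)$. Jobs of size zero leave at once. A job's *age* is the service it has received. Write

$$\bar F(a)=\mathbb P[S>a\mid F],\qquad J(a)=\#\{i:X_i>a\},\qquad \ell=\log\tfrac1{1-\rho}.$$

Response time $T$ and number in system $N$ satisfy $\mathbb E[N]=\lambda\mathbb E[T]$.

A policy is *informed* if it sees each job's distribution and age, but not sizes, samples, or future arrivals. We also require that it never idles with work present and starts afresh whenever the system empties. The Gittins policy is informed. It serves the job minimizing

$$\inf_{c>a}\frac{\mathbb E[\min(S,c)-a\mid F,\,S>a]}{\mathbb P[S\le c\mid F,\,S>a]},$$

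where $a$ is the job's age. All ties in this paper are broken first-come-first-served (FCFS).

For an informed policy $\sigma$ with $\mathbb E[N_\sigma]<\infty$, define the effective sample size

$$k_\sigma=\mathbb E[N_\sigma]\Big/\mathbb E_\sigma\Big[\sum_i\frac1{1+J_i(a_i)}\Big].\tag{2.1}$$

Sums over $i$ under $\mathbb E_\sigma$ run over the jobs present in steady state, and $a_i$ is the age of job $i$.

A *SOAP policy* gives each job a rank function $r\ge0$ of its age and serves the job of least rank. The pairs $(S,r)$ are i.i.d. across jobs. We call $r$ *regular* if it is right-continuous, has finitely many linear pieces, jumps only upward, and vanishes at no more than one age. With $|\cdot|$ denoting length or area, define

$$M(u,t)=\sup_{u\le a<t}r(a),\qquad \eta(w)=1-\lambda\,\mathbb E\big|\{t\in(0,S):M(0,t)\le w\}\big|,$$

$$B(w)=\lambda\,\mathbb E\big|\{(u,t):0<u<t<S,\ M(u,t)\le w\}\big|,\qquad H(r)=\int_0^\infty\frac{B(w)}{\eta(w)}\frac{dw}{w^2}.$$

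An empty supremum is $0$. Note that $\eta\ge1-\rho$. A *$w$-interval* is a maximal interval of ages in $[0,S)$ on which $r\le w$. Thus $2B(w)/\lambda$ is the expected sum of the squared lengths of a job's $w$-intervals.

**Theorem 2.1** (from [12, Theorem 5.5])**.** *A SOAP policy with regular rank functions satisfies*

$$\mathbb E[T]\le\mathbb E\Big[\psi(M(0,S))+\int_0^S\chi(M(u,S))\,du\Big],\quad\text{where}\quad\psi(w)=\frac{B(w)}{\eta(w)\eta(w-)},\quad\chi(w)=\frac1{\eta(w-)}.$$

The formula in [12] is exact. It uses left limits in $\psi$ when the supremum $M(0,S)$ is not attained, which only makes it smaller. We set $\psi(0)=\chi(0)=0$.

The quantity $H$ links our policy to informed ones through the next lemma.

**Lemma 2.2.** *For any regular rank functions, which may depend on job sizes, and any informed policy $\sigma$,*

$$H(r)\le\mathbb E_\sigma\Big[\sum_i\int_{a_i}^{S_i}\frac{dt}{M_i(a_i,t)}\Big].$$

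*Proof.* Fix $w$, and let $W=\sum_i|\{t\in(a_i,S_i):M_i(a_i,t)\le w\}|$. This process decreases at rate at most $1$. It jumps up by $\Delta$ whenever a job enters a $w$-interval of length $\Delta$, on arrival or later. Since $W^2$ vanishes at both ends of a busy cycle, over one cycle we have

$$2\int W\,dt\ \ge\ \sum_{\text{all entries}}\Delta^2+2\sum_{\text{arrivals}}W_-\Delta .$$

Arrivals are Poisson and independent of the past. Taking expectations and dividing by the mean cycle length therefore gives

$$\mathbb E[W]\ge B(w)+(1-\eta(w))\,\mathbb E[W].$$

So $\mathbb E[W]\ge B(w)/\eta(w)$, which also holds if $\mathbb E[W]=\infty$. Now integrate against $dw/w^2$. □

After defining OEG in Section 2.1, we proceed in two steps:

- (Section 2.2) The mean number of jobs under OEG is essentially at most $H(r)$.
- (Section 2.3) $H(r)$ is at most a weighted count of the jobs present under any informed policy.

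### 2.1 The Policy

OEG has one integer parameter $m\ge c_0L$, where $c_0$ is a universal constant. Put $A=20m$ and $\delta=2ke^{-m/500}+e^{-m}$. Since $L\ge\log2$, we can fix $c_0$ so large that

$$m\ge10+2\log(k+1),\qquad \frac{2\delta A(k+1)}{(1-\rho)^2}\le\frac1{k+1}.\tag{2.2}$$

Let $b$ be the job's $(m+1)$-th largest sample, or $b=0$ if $k\le m$. Ages $a<b$ form the job's *head*, where $J(a)>m$. Ages $a\ge b$ form its *tail*. In the head, define

$$g(a)=\min_{a<c\le b}\frac{\int_a^cJ(t)\,dt}{J(a)-J(c)\mathbf 1(c<b)},\qquad\beta(a)=\sqrt{\frac m{J(a)}}<1,$$

reading division by zero as $\infty$. The function $g$ is the Gittins rank of the empirical distribution truncated at $b$. In the tail, define

$$z(a)=a-b+\tfrac12\sum_i(X_i-b)^+.$$

Each job independently draws $\xi=\min(1,E/m)$, where $E$ is exponential with mean $1$. OEG is the SOAP policy with rank

$$r(a)=\begin{cases}g(a)/(1+\beta(a))&a<b,\\ e^{\xi}z(a)/A&a\ge b.\end{cases}\tag{2.3}$$

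The minimum defining $g$ is attained at a sample value. The sample values cut the head into intervals, and on each of them $g$ is piecewise linear and decreases to $0$. Hence $r$ is regular.

**Lemma 2.3.** *For $a<b$, let $G(a,t)=\sup_{a\le u<t}g(u)$, and let $\nu_a(dt)=J(t)\,dt/G(a,t)$ on $(a,b)$. Then $\nu_a$ has total mass $J(a)$, and*

$$\int\beta\,d\nu_a\le2\beta(a)J(a),\qquad\int\frac{d\nu_a}{J}\le1+\log k .$$

*Proof.* Let $c$ attain $g(a)$. For every $t\in(a,b]$,

$$\int_a^tJ\ \ge\ g(a)\big(J(a)-J(t)\mathbf 1(t<b)\big),$$

with equality at $t=c$. Subtracting the equality shows that $g\le g(a)$ on $[a,c)$, and that $g(c)\ge g(a)$ if $c<b$. Thus $\nu_a$ has mass $J(a)-J(c)\mathbf 1(c<b)$ on $(a,c)$ and agrees with $\nu_c$ afterward. Induction over the sample values gives total mass $J(a)$.

Since $G(a,t)\ge G(u,t)$ for $a\le u<t$, it follows that $\nu_a\{t:J(t)\le j\}\le j$ for every $j$. Hence $\int\varphi(J)\,d\nu_a\le\sum_{j=1}^{J(a)}\varphi(j)$ for every nonincreasing $\varphi\ge0$. Take $\varphi(j)=\sqrt{m/j}$ and $\varphi(j)=1/j$. □

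Since $r\ge g/2$ in the head, Lemma 2.3 and (2.2) give

$$\int_a^b\frac{dt}{M(a,t)}\le m.\tag{2.4}$$

A $w$-interval therefore has length at most $mw$ in the head. By (2.3), it has length at most $Aw$ in the tail. So

$$\text{every $w$-interval has length at most }2Aw,\qquad B(w)\le A\rho w.\tag{2.5}$$

Also, $g\le b$, so all of a job's ranks are at most $K=S+\sum_iX_i$.

### 2.2 Calibration of the Ranks

For true Gittins ranks, the integral in Lemma 2.2 has conditional mean exactly $1$ for each job [9]. We show that for OEG it is, in effect, at least $1$. In the head this holds with high probability. In the tail it holds only on average, which is enough.

Represent $S,X_1,\dots,X_k$ by independent uniform variables $U_0,U_1,\dots,U_k$, so that $X_i>a$ exactly when $U_i<\bar F(a)$, and likewise for $S$ and $U_0$. Let $\mathcal G$ be the event that

$$|k\bar F(a)-J(a)|\le\beta(a)J(a)/5\quad\text{for all }a<b.$$

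**Lemma 2.4.** *Given $F$, and also given $F$ and any one $U_i$, the event $\mathcal G$ fails with probability at most $2ke^{-m/500}$. On $\mathcal G$, every $a<b$ satisfies*

$$1\le\int_a^b\frac{\bar F(t)}{\bar F(a)}\frac{dt}{M(a,t)}\le1+4\beta(a).$$

*Proof.* Suppose $\mathcal G$ fails at an age with $J(a)=j>m$, and put $p_\pm=(j\pm\sqrt{mj}/5)/k$. Then either $p_+<1$ and at most $j$ of $U_1,\dots,U_k$ lie below $p_+$, or at least $j$ of them lie below $p_-$. Each event is a deviation of $\sqrt{mj}/5$ by a binomial variable of mean at most $2j$. After fixing one $U_i$, a deviation of $\sqrt{mj}/10$ is still required. By Bernstein's inequality this has probability at most $e^{-m/500}$. Sum over $j$ and both signs.

Since $\beta$ is nondecreasing, we have $G(a,t)/(1+\beta(t))\le M(a,t)\le G(a,t)/(1+\beta(a))$. Write $\beta=\beta(a)$. On $\mathcal G$, Lemma 2.3 gives

$$k\int_a^b\frac{\bar F(t)\,dt}{M(a,t)}\ge(1+\beta)\Big(1-\frac{2\beta}5\Big)J(a)\ge\Big(1+\frac\beta5\Big)J(a)\ge k\bar F(a),$$

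$$k\int_a^b\frac{\bar F(t)\,dt}{M(a,t)}\le\int\Big(1+\frac{7\beta(t)}5\Big)\nu_a(dt)\le\Big(1+\frac{14\beta}5\Big)J(a)\le(1+4\beta)\,k\bar F(a).\quad□$$

The tail has too few samples for concentration, so we use symmetry instead. In the next lemma, $Y$ plays the role of $S-b$ and the $Y_i$ are the samples' excesses over $b$.

**Lemma 2.5.** *Let $Y,Y_1,\dots,Y_n\ge0$ be i.i.d. and independent of $\xi$, with $0\le n\le m$. Put $Z=Y+\sum_iY_i$ and $\tilde r(t)=e^\xi(t+\frac12\sum_iY_i)/A$. For every nondecreasing $f\ge0$,*

$$\mathbb E[\mathbf 1(Y>0)f(\tilde r(Y))]\le\mathbb E\int_0^Y\frac{f(\tilde r(t))}{\tilde r(t)}\,dt+e^{-m}\,\mathbb E[f(Z)],$$

$$\mathbb E[Yf(\tilde r(Y))]\le\mathbb E\int_0^Yt\,\frac{f(\tilde r(t))}{\tilde r(t)}\,dt+e^{-m}\,\mathbb E[Yf(Z)].$$

*Proof.* Let $V(z)=\mathbb E_\xi[f(e^\xi z/A)]$, which is nondecreasing. Separating the atom of $\xi$ at $1$ gives

$$V(z)=V_0(z)+e^{-m}f(ez/A),\qquad V_0(z)=mz^m\int_z^{ez}f(y/A)\,y^{-m-1}dy .$$

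Differentiation shows that $zV_0'(z)\le mV(z)$ almost everywhere. Define

$$I=\int_{Z/2}^{(Z+Y)/2}V(z)\,\frac{dz}z ,$$

with $I=0$ if $Y=0$. The range of $z$ corresponds to $t\in[Y/2,Y]$. When $Y>0$,

$$\mathbb E_\xi[f(\tilde r(Y))]=V\Big(\frac{Z+Y}2\Big)\le V(Z/2)+mI+e^{-m}f(Z),\qquad I\ge\frac{Y}{2Z}V(Z/2).$$

By symmetry $\mathbb E[Y\mid Z]=Z/(n+1)$, and so $\mathbb E[Y^2\mid Z]\ge Z\,\mathbb E[Y\mid Z]/(n+1)$. For either weight $\omega=\mathbf 1(Y>0)$ or $\omega=Y$, it follows that $\mathbb E[\omega V(Z/2)]\le2(n+1)\mathbb E[\omega I]$. Therefore

$$\mathbb E[\omega f(\tilde r(Y))]\le(3m+2)\,\mathbb E[\omega I]+e^{-m}\,\mathbb E[\omega f(Z)].$$

Finally, $\mathbb E_\xi\int_{Y/2}^Yf(\tilde r)/\tilde r\,dt\ge AI/e$ and $3m+2\le A/(2e)$. Both claims follow. □

**Lemma 2.6.** *Let $D=\mathbf 1(\mathcal G^c)+e^{-m}$. For every nondecreasing $f$ with $f(0)=0$,*

$$\mathbb E[f(M(0,S))]\le\mathbb E\int_0^S\frac{f(M(0,t))}{M(0,t)}\,dt+\mathbb E[Df(K)],$$

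$$\mathbb E\int_0^Sf(M(u,S))\,du\le\mathbb E\iint_{0<u<t<S}\frac{f(M(u,t))}{M(u,t)}\,dt\,du+\mathbb E[DSf(K)].$$

*Proof.* Writing $f=\int_0^\infty\mathbf 1(f>y)\,dy$, we may assume that $f$ takes only the values $0$ and $1$. The error terms cover the event $\mathcal G^c$, because ranks are at most $K$. On $\mathcal G$, we sort the starting ages $u$ into three types. The first inequality uses only $u=0$, and the second integrates over $u$.

*Type 1: $u<b$ and $f(r(\tau))=1$ for some $\tau\in[u,b)$.* There is a first such $\tau$, because head ranks decrease between sample values. Then $f(M(u,t))=\mathbf 1(t>\tau)$, and $M(u,t)=M(\tau,t)$ for $t>\tau$. Given $F$, the samples, and $\xi$, the age $u$ contributes $\bar F(\tau)$ to the left side. It contributes at least $\int_\tau^b\bar F(t)\,dt/M(\tau,t)$ to the right side, which suffices by Lemma 2.4.

*Type 2: $u\le b$ and $f(r)=0$ throughout $[u,b)$.* The age $u$ contributes $\mathbf 1(S>b)f(r(S))$ to the left side and $\int_b^{\max(b,S)}f(r(t))/r(t)\,dt$ to the right. These are the terms in the first inequality of Lemma 2.5.

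*Type 3: $u>b$.* Here $M(u,t)=r(t)$. Integrating over these $u$ gives the terms in the second inequality of Lemma 2.5.

It remains to check that Lemma 2.5 applies. If $k\le m$, then $b=0$, and we apply it given $F$ with $n=k$.

If $k>m$, condition on $F$ and the $k-m$ largest of $U_1,\dots,U_k$, and call the smallest of these $U_*$. This determines $b$, the head ranks, the event $\mathcal G$, and the type of every age. Types 2 and 3 contribute nothing unless $U_0<U_*$. Given this event too, $U_0$ and the other $m$ uniforms are i.i.d. on $(0,U_*)$. So $Y=S-b$ and the $m$ corresponding excesses $X_i-b$ are i.i.d., even if $F$ has atoms.

The errors from Lemma 2.5 fit within those claimed, since $Z\le K$, type 2 ages have total length at most $b$, and $b+Y=S$. □

**Lemma 2.7.** $\mathbb E[N_{\rm OEG}]\le H(r)+\rho/(k+1)$.

*Proof.* Start from Theorem 2.1. Apply the first inequality of Lemma 2.6 with $f=\psi$ and the second with $f=\chi$. After multiplying by $\lambda$, the main terms are

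$$\int_{(0,\infty)}\frac{\psi(w)\,(-d\eta(w))+\chi(w)\,dB(w)}{w}=\int_{(0,\infty)}\frac1w\,d\Big(\frac B\eta\Big)(w)=H(r).$$

The first equality is the Stieltjes product rule, including at jumps. The second is Tonelli's theorem.

By (2.5), $\psi(K)\le AK/(1-\rho)^2$. By Lemma 2.4, $\mathbb E[DK]\le\delta(k+1)\mathbb E[S]$ and $\mathbb E[DS]\le\delta\,\mathbb E[S]$. The error terms thus total at most $2\delta A(k+1)\rho/(1-\rho)^2$. Apply (2.2). □

### 2.3 Comparison with an Informed Policy

Applying Lemma 2.2 directly to $r$ would charge a job about $A\log(z(S)/z(b))$ for its tail, which is unbounded. We instead apply it to a modified rank, used only in the analysis. For $\theta\in(0,1/2]$, let $r_\theta=r$ in the head, and let

$$r_\theta(a)=\max\{r(a),\theta\,r(S)\}\qquad\text{for }b\le a<S.$$

A subscript $\theta$ marks quantities defined from $r_\theta$.

**Lemma 2.8.** $H(r)\le(1+240\theta)H(r_\theta)$.

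*Proof.* Write $Y=S-b$ and $R=r(S)$. The two ranks differ only on the event $\mathcal E=\{S>b,\ r(b)<\theta R\}$. On this event,

$$Y=z(S)-z(b)\ge z(S)/2\ge AR/(2e).\tag{2.6}$$

If $M(u,t)\le w<M_\theta(u,t)$, then $\mathcal E$ occurs, $t>b$, and $r(t)\le w<\theta R$.

First take $u=0$. The ages $t$ just described have total length at most $\theta Y$. Whenever they exist, the whole tail, of length $Y$, counts toward

$$\eta_\theta(w)=1-\rho+\lambda\,\mathbb E|\{t\in(0,S):M_\theta(0,t)>w\}|.$$

Hence $\eta\ge(1-\theta)\eta_\theta$.

For general $u$, both $u$ and $t$ lie in the $w$-interval containing $b$. By (2.5), such pairs have area at most $2A^2w^2$. Since $\eta_\theta$ is nonincreasing,

$$\int_0^\infty\frac{B(w)-B_\theta(w)}{\eta_\theta(w)}\frac{dw}{w^2}\le2A^2\theta\,\lambda\,\mathbb E\Big[\frac R{\eta_\theta(R)};\mathcal E\Big].$$

For $w\ge R$, the tail contributes area $Y^2/2$ to $B_\theta(w)$. With (2.6), this gives

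$$H(r_\theta)\ge\lambda\,\mathbb E\Big[\frac{Y^2}{2R\,\eta_\theta(R)};\mathcal E\Big]\ge\frac{A^2}{8e^2}\,\lambda\,\mathbb E\Big[\frac R{\eta_\theta(R)};\mathcal E\Big].$$

Therefore $H(r)\le\frac{1+16e^2\theta}{1-\theta}H(r_\theta)\le(1+240\theta)H(r_\theta)$. □

**Lemma 2.9.** *Fix $F$ and an age $a$ with $\bar F(a)>0$. Let $h=h(F,a)=\mathbb E[1/(1+J(a))\mid F]$. Then*

$$\mathbb E\Big[\int_a^S\frac{dt}{M_\theta(a,t)}\,\Big|\,F,\ S>a\Big]\le1+6\sqrt{mh}+41\,mh\log(e/\theta).$$

*Proof.* In the head, $\beta(a)^2\le2m/(1+J(a))$. Use Lemma 2.4 on $\mathcal G$, (2.4) off $\mathcal G$, and Jensen's inequality. The head then contributes at most $1+4\sqrt{2mh}+m\delta$. By (2.2), $m\delta\le1/(k+1)\le h$.

Let $c=\max(a,b)$. The tail contributes only if $S>c$. The function $v\mapsto1/\max(v,\theta)$ is nonincreasing, with average $\log(e/\theta)$ on $[0,1]$. So the tail contributes at most

$$A\int_{z(c)}^{z(S)}\frac{dz}{\max(z,\theta z(S))}\le A\log(e/\theta)\,\frac{S-c}{z(S)}\le2A\log(e/\theta)\,\frac{S-c}{S-c+\sum_i(X_i-c)^+}.\tag{2.7}$$

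Let $b^*$ be the $(m+2)$-th largest of $S,X_1,\dots,X_k$, or $0$ if $k\le m$. If $S>b$, then $b=b^*$. We may therefore replace $c$ in the last fraction by $\max(a,b^*)$, which is symmetric in all $k+1$ values.

Condition on which samples exceed $a$ and on the values of the others. Then $S$ and those $J(a)$ samples are exchangeable, and their corresponding fractions sum to at most $1$. So the last fraction in (2.7), taken to be $0$ when $S\le c$, has mean at most $h$. Adding the head and tail bounds proves the claim. □

### 2.4 Performance Bound for Optimistic Empirical Gittins

**Theorem 2.10** (Performance guarantee for OEG)**.** *There is a universal constant $C$ such that for every $\Pi$, every $\rho<1$, every $k\ge0$, and every informed policy $\sigma$ with finite mean response time, OEG with parameter $m\ge c_0L$ satisfies*

$$\mathbb E[T_{\rm OEG}]\le\Big(1+C\sqrt{\frac m{k_\sigma}}+C\,\frac m{k_\sigma}\Big)\mathbb E[T_\sigma].$$

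Taking $m=\lceil c_0L\rceil$ and $\sigma=\text{Gittins}$ gives the bound in Section 1.1.

*Proof of Theorem 2.10.* Condition on everything $\sigma$ has seen. A job with distribution $F$ and age $a$ then has its size distributed as $F$ conditioned on $S>a$. Its samples and $\xi$ keep their original law, so Lemma 2.9 applies to it.

By (2.1), the average of $h(F,a)$ over the jobs present is $1/k_\sigma$. Put $x=m/k_\sigma$. Lemmas 2.7, 2.8, 2.2, and 2.9, followed by Jensen's inequality, give

$$\mathbb E[N_{\rm OEG}]\le(1+240\theta)\big(1+6\sqrt x+41x\log(e/\theta)\big)\mathbb E[N_\sigma]+\frac\rho{k+1}.$$

The last term is at most $x\,\mathbb E[N_\sigma]$, since $\mathbb E[N_\sigma]\ge\rho$. Choose $\theta=\min(x,1/2)$ and use $x\log(e/x)\le2\sqrt x$. □

The proof is unchanged if jobs have different numbers of samples, each at most $k$. Jobs with no history simply enter (2.1) with $J=0$.

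We next give bounds in terms of $k$ itself. Let $\mu(a)=\mathbb E[S-a\mid F,S>a]$. A distribution on $(0,\infty)$ is *NBUE* if $\mu$ is maximized at age $0$. This includes all distributions with increasing hazard rate. We use the standard fact that an NBUE variable $Y$ with mean $\mu$ satisfies $\mathbb E[(Y-y)^+]\le\mu e^{-y/\mu}$ for $y\ge0$. That is, $Y$ is below the exponential of the same mean in convex order.

**Corollary 2.11.** *Take $m=\lceil c_0L\rceil$.*

*(a) Suppose that for every $F$, the function $\mu$ is maximized at an age $a^*$ with $\bar F(a^*)\ge q$. If $\kappa=q(k+1)\ge1$, then*

$$k_{\rm Gittins}\ge\frac{\kappa}{3(1+\log\kappa)^2}.$$

*Hence $\tilde O\big(\frac{1+\ell}{q\varepsilon^2}\big)$ samples per job give a $(1+\varepsilon)$-approximation for $\varepsilon\in(0,1)$, where $\tilde O$ hides powers of the logarithm of its argument.*

*(b) If every $F$ is NBUE, then OEG run on $\min\{k,\lceil\log\frac2{1-\rho}\rceil\}$ of each job's samples is within a factor $O\big(1+\frac{\ell}{k+1}\big)$ of Gittins.*

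Part (a) covers NBUE distributions, with $q=1$. It also covers the finite-support distributions of [6], with $q$ the mass of the largest support point.

*Proof.* (a) Since $J(a)$ is binomial, $h(F,a)\le\min\{1,1/((k+1)\bar F(a))\}$. This is at most $1/\kappa$ for $a\le a^*$, so it remains to handle later ages.

Put $\mu^*=\mu(a^*)$, $Y=(S-a^*)^+$, and $s(w)=\lambda\mathbb E[Y;\mu^*\ge w]$. A job's Gittins rank never exceeds $\mu^*$, and it equals $\mu^*$ at age $a^*$. Once the job is served beyond $a^*$, only new arrivals can delay it, and only until their ranks reach $\mu^*$. This interference has load at most $\rho-s(\mu^*)$. Given $F$ and $S$, the job thus spends mean time at most $Y/(1-\rho+s(\mu^*))$ beyond age $a^*$.

During that time, $h\le\min\{1,1/(\kappa U)\}$, where $U=\bar F(S-)/\bar F(a^*)$. Given $F$ and $S>a^*$, we have $\mathbb P[U\le u]\le u$, and $Y$ is NBUE with mean $\mu^*$. Splitting $Y$ at $\mu^*\log\kappa$ gives

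$$\mathbb E\big[Y\min\{1,1/(\kappa U)\}\mid F,S>a^*\big]\le\mu^*\log\kappa\cdot\frac{1+\log\kappa}\kappa+\frac{\mu^*}\kappa\le\mu^*\frac{(1+\log\kappa)^2}\kappa .$$

So ages beyond $a^*$ contribute at most

$$\frac{(1+\log\kappa)^2}\kappa\,\lambda\,\mathbb E\Big[\frac Y{1-\rho+s(\mu^*)}\Big]\le\frac{(1+\log\kappa)^2}\kappa\int_0^\rho\frac{dv}{1-\rho+v}=\frac{(1+\log\kappa)^2}\kappa\,\ell$$

to the denominator of (2.1). Finally, Lemma 2.2 with the constant rank $r\equiv S$ gives $\mathbb E[N_{\rm Gittins}]\ge\frac\lambda2\mathbb E[S/\eta(S)]\ge\ell/2$. The claim follows.

(b) Let $k$ now denote the number of samples used. Then $k\le m=O(1+\ell)$ and $b=0$. For $k\le1$, apply Theorem 2.10. For $k\ge2$, convex order bounds the conditional mean of the last fraction in (2.7) by

$$\mu(0)\,\mathbb E\Big[1\Big/\sum_iX_i\,\Big|\,F\Big]\le\frac1{k-1}.$$

Use this in place of Lemma 2.9 in the proof of Theorem 2.10, with $\theta=1/2$. □

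The argument also extends to shared samples. Suppose there are countably many job classes, each with its own distribution. For each class, $k$ samples are drawn once and reused by all of its jobs. The model of [6] is the case of one class.

**Theorem 2.12** (Shared samples)**.** *In this model, run OEG with $z(a)=a-b$. Then Theorem 2.10 holds with $m^2$ in place of $m$ in the bound, where $\mathbb E[T_{\rm OEG}]$ and the expectations in (2.1) also average over the samples.*

*Proof.* Condition on all the samples. Lemma 2.5 now applies with $n=0$ and $Y=(S-b)^+$, which needs no exchangeability. So Lemma 2.6 holds conditionally, as do (2.5), Theorem 2.1, and Lemmas 2.2 and 2.8. Chain these bounds and then average over the samples. The error term in Lemma 2.7 is unchanged.

In Lemma 2.9, the first inequality of (2.7) bounds the tail contribution by $A\log(e/\theta)\mathbf 1(S>b)$. At most $m+1$ values exceed $b^*$, so the same symmetry argument gives $\mathbb P[S>b\mid F,S>a]\le(m+1)h$. Thus Lemma 2.9 holds with $m^2$ in place of $m$, and the proof ends as before. □

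## 3. LOWER BOUNDS FOR ALL POLICIES

We return to independent samples for each job. Call a policy *sample-based* if it sees samples and ages, but not $F$, sizes, or future arrivals. It may know $\Pi$, and it need not be a SOAP policy.

**Theorem 3.1.** *There are universal constants $\rho_0<1$ and $c_1>0$ such that the following hold for all $\rho\in[\rho_0,1)$ and $k\ge0$. Let $y=\ell/(k+1)$.*

*(a) For some mixture of two NBUE distributions, every sample-based policy has*

$$\mathbb E[T]\ge\Big(1+\frac{\sqrt y+y}{64}\Big)\mathbb E[T_{\rm Gittins}].$$

*If $k\le1/(1-\rho)$, this mixture has $k_{\rm Gittins}\ge c_1(k+1)$.*

*(b) For some mixture of two distributions, every sample-based policy has $\mathbb E[T]\ge\frac\ell8\,\mathbb E[T_{\rm Gittins}]$.*

When $k\le1/(1-\rho)$, we have $L=\Theta(\ell)$. Part (a) then shows that the excess ratio in Theorem 2.10 is optimal up to a constant factor. It also shows that a $(1+\varepsilon)$-approximation requires $k+1=\Omega(\ell/\varepsilon^2)$. Part (b) shows that a large $k$ alone guarantees no improvement over order $\ell$.

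*Proof of Theorem 3.1.* All asymptotics are as $\rho\to1$, uniformly in $k$. The best sample-based policy is Gittins for the conditional size distributions given the samples [11]. We may therefore assume that the policy does not idle. Its mean workload is then

$$\mathcal W=\frac{\lambda\mathbb E[S^2]}{2(1-\rho)}.$$

We use the following observation. Suppose a set of jobs, defined by each job's own data, has load $o(1-\rho)$ and accounts for an $o(1)$ fraction of $\mathbb E[S^2]$. Then these jobs hold mean work $o(\mathcal W)$. Indeed, the other jobs hold at least the work they would hold with the server to themselves, which is $(1-o(1))\mathcal W$.

In both constructions for (a), class 1 is exponential with mean $1$. Class 2 has mean $1+\gamma$ and probability $p=\sqrt{1-\rho}$. Thus $\mathcal W\ge\rho/(2(1-\rho))$. Let $N_1$ and $N_2$ be the mean numbers of jobs of each class. Preemptive priority to class 1 gives $N_1\le1/p$.

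*Part (a), $y\le1$.* Let class 2 be exponential, with $\gamma=\sqrt y/16$. By memorylessness, both Gittins and the sample-based policy satisfy

$$\mathcal W=N_1+(1+\gamma)N_2,\qquad\text{so}\qquad\mathbb E[N]=\mathcal W-\gamma N_2.$$

Gittins prioritizes class 1, so it has $(1+\gamma)N_2=(1-o(1))\mathcal W$.

For the sample-based policy, the posterior odds that a job of age $a$ belongs to class 2 are

$$Q(a)=\frac p{1-p}(1+\gamma)^{-k}\exp\Big(\frac\gamma{1+\gamma}\Big(a+\sum_iX_i\Big)\Big).$$

In either class, $(S+\sum_iX_i)/(1+\gamma)$ is stochastically at most a sum of $k+1$ independent unit exponentials. Since $\gamma\le1/16$ and $(k+1)\gamma^2=\ell/256$,

$$\mathbb E[Q(S)^8]\le(2p)^8(1+\gamma)^{-8k}(1-8\gamma)^{-(k+1)}\le2(2p)^8e^{68(k+1)\gamma^2}=O((1-\rho)^3).$$

By the Markov and Cauchy–Schwarz inequalities, the observation applies to the jobs with $Q(S)>1/4$. These include all jobs whose current odds exceed $1/4$. The mean number of class 2 jobs with current odds at most $1/4$ is at most $N_1/4\le\mathcal W/4$. So the sample-based policy has $(1+\gamma)N_2\le(17/64+o(1))\mathcal W$. For $\rho$ near $1$, this gives

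$$\mathbb E[N]-\mathbb E[N_{\rm Gittins}]\ge\frac\gamma2\mathcal W\ge\frac{\sqrt y}{32}\,\mathbb E[N_{\rm Gittins}].$$

*Part (a), $y>1$.* Let class 2 be a unit exponential shifted right by $\gamma=y/4$. Each sample multiplies the odds of class 2 by at most $e^\gamma$, as does survival to any age. The posterior odds are thus at most $2pe^{(k+1)\gamma}=2(1-\rho)^{1/4}$. Since $\gamma\le\ell$, every job has posterior mean remaining size at most $1+o(1)$. Hence $\mathbb E[N]\ge(1-o(1))\mathcal W$.

On the other hand, priority to class 1, with FCFS within each class, shows that

$$\mathbb E[N_{\rm Gittins}]\le\frac1p+1+\frac{\mathcal W}{1+\gamma}=(1+o(1))\frac{\mathcal W}{1+\gamma}.$$

For $\rho$ near $1$, the ratio is at least $1+y/8$.

*Effective sample size.* In both cases, Gittins serves each class in arrival order. So at most two jobs have positive age, and all others have $J=k$. Also $\mathbb E[N_{\rm Gittins}]\ge\mathcal W/(1+\gamma)$. Therefore

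$$\frac{k+1}{k_{\rm Gittins}}\le1+\frac{2(k+1)(1+\gamma)}{\mathcal W}=1+O\big((1-\rho)(k+1+\ell)\big),$$

which is bounded when $k\le1/(1-\rho)$.

*Part (b).* Use the shifted construction with $\gamma=\ell/4$. Mix each distribution with an atom of mass $1-q$ at zero, where $q=(1-\rho)^2/(k+1)$, and divide $\lambda$ by $q$. The stream of positive-size jobs is unchanged.

Independently of its size, such a job has a nonzero sample with probability at most $(1-\rho)^2$. By the observation, those jobs hold work $o(\mathcal W)$. All other jobs have posterior odds at most $2pe^\gamma=2(1-\rho)^{1/4}$. The previous argument now gives a ratio of at least $(1-o(1))(1+\ell/4)$. □

## 4. OPEN QUESTION: SHARED SAMPLES

Theorems 2.10 and 3.1 match when different jobs have independent samples. When jobs share samples, Theorem 2.12 pays an extra factor of $L$. The reason is that Lemma 2.5 calibrates the tail ranks only on average over the samples, whereas a shared sample is used forever. We do not know whether this factor is necessary when there are many classes. Removing it would plausibly require a tail rank that uses the largest samples as efficiently as (2.3) does but is calibrated with high probability.
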